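# Theta Functional Systems and the Tchebyshev Property in Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mairhuber's theorem confines Tchebyshev systems to one variable. We show that a large part of their theory holds in every dimension $d\ge2$ for $m$ periodized Gaussians on a grid in the torus, provided that the grid is a cyclic group and the covariance matrix is generic. The products of these functions lie in the span of $2^dm$ narrower Gaussians. The corresponding moments determine every non-negative measure with fewer than $m$ atoms, and they still do so after small smooth perturbations of the system. The factor $2^d$ is optimal: for fixed $d$, the least size of a stably $k$-neighborly system is $(2^d+o(1))k$. We also prove a multivariate Carathéodory–Fejér theorem: a finite family of linear matrix inequalities of order $m$ characterizes the moment vectors in all ranks below $m/2$. As an application, we solve Perles's problem on neighborly surfaces up to an additive logarithmic term.

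## 1 Introduction

Let $v(x)=(v^{(1)}(x),\dots,v^{(n)}(x))$ be a functional system on a compact set $\Delta$. Many optimization problems are posed over its moment cone

$$\mathcal M=\Big\{c=\int_\Delta v\,d\sigma:\ \sigma\ge0\Big\}$$

or over the dual cone of non-negative functions. The model case is that of the $2m-1$ trigonometric functions of degree less than $m$. Here $c$ defines a Toeplitz matrix of order $m$, and the following two facts hold.

- **Uniqueness.** The rank of the matrix is $\min\{m,|\operatorname{supp}\sigma|\}$. A measure with fewer than $m$ atoms is determined by its moments, and its support is the zero set of a square.
- **Existence.** A positive semidefinite Toeplitz matrix of rank $r<m$ comes from a measure with $r$ atoms.

Such statements belong to the theory of Tchebyshev systems [14], which by Mairhuber's theorem [18] has no literal extension to several variables. Nesterov [21] proposed to work with squared functional systems instead. They give linear matrix inequalities on any domain, but he left open how sharp these inequalities are for several variables.

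For the usual systems in $d$ variables, little remains of the two facts. Multilevel Toeplitz matrices of order $m$ have both properties for ranks below the smallest level size, which is at most $m^{1/d}$ [26]. Points on a coordinate line show that uniqueness goes no further. The flat extension theorem [9] reaches larger ranks, but requires an additional equality of ranks.

The uniqueness question is also a known geometric problem. Call a system *$k$-neighborly* if every set of at most $k$ points is the exact zero set of a non-negative linear combination of its functions. Call a smooth system on a compact manifold *stably $k$-neighborly* if all systems in some $C^\infty$-neighborhood of it are $k$-neighborly. Perles asked for the least dimension of a Euclidean space containing a $k$-neighborly $d$-manifold. Kalai and Wigderson [13] proved an upper bound of order $dk^2$. Vassiliev [25] introduced a stable version of the problem and obtained topological lower bounds of size about $2dk$.

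In this paper we replace polynomials by theta functions, that is, by periodized Gaussians. We assume that their centers form a cyclic group of order $m$ and that the covariance is generic. For the resulting system of $n=2^dm$ functions we prove the following.

- The uniqueness statement holds in the full range of fewer than $m$ atoms, with the single Toeplitz matrix replaced by a finite family of matrices (Theorem 3).
- The existence statement holds for all ranks below $m/2$, in every dimension (Theorem 3). It follows from a multivariate Kronecker theorem (Theorem 2). For ranks up to $d^{-3d}m$, it is enough to use $d+1$ real matrices (Theorem 4).
- These systems are asymptotically optimal (Theorems 5 and 6). If $n(d,k)$ is the least size of a stably $k$-neighborly system on a compact $d$-manifold, then for fixed $d$

$$2^dk-O(k^{1-1/d})\ \le\ n(d,k)\ \le\ 2^d(k+1).\tag{1}$$

Our tools come from algebraic geometry. The use of Bogomolov's inequality for interpolation goes back to Reider [22], and interpolation on abelian surfaces was studied by Bauer and Szemberg [3]. We apply this inequality after Mukai's Fourier transform [19], where it works in all dimensions. The use of a torus of matrices in place of a single one recalls Abrahamse's theorem [1].

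The closest results on existence are the following. Blekherman, Sinn and Velasco [6] derive such statements from linear syzygies. For theta functions in arbitrary dimension, Ito's syzygy theorem [12] gives in this way ranks of order $m^{1/d}$. Kronecker-type theorems for polynomials, with the rank bounded by the degree, are proved in [7].

We do not claim that every non-negative theta function is a sum of squares. Also, the lower bound in (1) concerns stable systems. Without stability we prove asymptotic optimality only for $d=2$.

Section 2 contains the algebraic results, Section 3 applies them to cones, and Section 4 discusses applications. A multiplicity estimate is proved in the Appendix.

**Notation.** We write $\mathrm i=\sqrt{-1}$. The product $\langle x,y\rangle$ is extended bilinearly to $C^d$, and $w^\#$ is the conjugate transpose of $w$. The coordinate vectors are $e_1,\dots,e_d$, and $e_0=0$.

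## 2 Representation theorems

### 2.1 Theta systems

Throughout the paper $d\ge2$, $m\ge2$, and we fix the following data.

- A lattice $\Gamma\subset Z^d$ such that $Z^d/\Gamma$ is cyclic of order $m$. An example is $m_1Z\times\dots\times m_dZ$ with pairwise coprime $m_l$.
- A real symmetric positive definite $(d\times d)$-matrix $B$ whose entries on and above the diagonal are algebraically independent over the rationals. Almost every positive definite matrix has this property.

Put $\Delta=R^d/\Gamma$ and $\gamma(x)=\exp(-\pi\langle Bx,x\rangle)$. Define

$$u^{(j)}(x)=\sum_{g\in j+\Gamma}\gamma(x-g),\quad j\in Z^d/\Gamma,$$

$$v^{(s)}(x)=\sum_{g\in s+2\Gamma}\gamma(x-g/2)^2,\quad s\in Z^d/2\Gamma .$$

These are entire functions. The system $u$ has $m$ components and $v$ has $n=2^dm$ components. Each system is linearly independent, since it consists of distinct translates of one function on $\Delta$ whose Fourier coefficients are all non-zero.

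The parallelogram law gives

$$\gamma(x+y-g)\,\gamma(x-y-h)=\gamma\Big(x-\frac{g+h}2\Big)^2\gamma\Big(y-\frac{g-h}2\Big)^2 .$$

Summing over $g$ and $h$ in two cosets of $\Gamma$, we obtain the classical addition formula

$$u(x+y)\,u(x-y)^T=\Lambda_y(v(x)),\qquad x,y\in C^d,\tag{2}$$

where

$$\Lambda_y(c)^{(jj')}=\sum_{g\in\Gamma/2\Gamma}c^{(j+j'+g)}\,v^{(j-j'+g)}(y).$$

Let $V$ be the complex span of the functions $v^{(s)}$, and let $U_y$ be that of the functions $u^{(j)}(\cdot+y)$. We identify $c\in C^n$ with the functional on $V$ given by $c(v^{(s)})=c^{(s)}$. Then $\Lambda_y(c)$ is the matrix of the pairing $c(fg)$ on $U_y\times U_{-y}$. Define

$$\rho(c)=\max_{y\in C^d}\operatorname{rank}\Lambda_y(c).$$

This maximum is attained outside a proper analytic subset of $C^d$. Any such subset meets $\mathrm iR^d$ in a set of measure zero.

### 2.2 The complex torus

Put $\chi_\nu(x)=\exp(-2\pi\mathrm i\langle\nu,x\rangle+\pi\langle B^{-1}\nu,\nu\rangle)$. For $\nu$ in the dual lattice $\Gamma^*\supset Z^d$ we have

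$$u^{(j)}(x+\mathrm iB^{-1}\nu)=\chi_\nu(x)\,e^{2\pi\mathrm i\langle\nu,j\rangle}u^{(j)}(x).\tag{3}$$

Consider the complex tori

$$A=C^d/(\Gamma+\mathrm iB^{-1}Z^d),\qquad \hat A=C^d/\hat\Omega,\quad \hat\Omega=Z^d+\mathrm iB^{-1}\Gamma^* .$$

Note that $\Delta\subset A$. Let $L$ be the line bundle on $A$ whose sections are $\Gamma$-periodic and have the multipliers $\chi_\nu$, $\nu\in Z^d$. Let $L_y$ be its translate by $y$.

We recall some standard properties [5]. The bundle $L$ is ample, and $\dim H^0(L^t)=t^dm$ for $t\ge1$. Hence $U_y=H^0(L_y)$ and $V=H^0(L^2)$. The functions of $V$ have no common zero. The map $y\mapsto L_y\otimes L^{-1}$ identifies $\hat A$ with the dual abelian variety of $A$.

In the real coordinates $x=\xi+\mathrm iB^{-1}\zeta$, the Chern class of $L$ is $\ell=\sum_j d\xi_j\wedge d\zeta_j$. We identify cohomology classes on both tori with constant forms in these coordinates.

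**Lemma 1** *1). For $1\le q\le d-1$, every integral class of type $(q,q)$ on $A$ is an integer multiple of $\ell^q/q!$.*

*2). For $1\le q\le d$, every integral class of type $(q,q)$ on $\hat A$ is an integer multiple of $m\ell^q/q!$.*

**Proof:**
The argument is classical. The complex structure is $J_B(\xi,\zeta)=(-B^{-1}\zeta,B\xi)$. A rational form $\omega$ of type $(q,q)$ is annihilated by $J_B$, acting as a derivation. After multiplication by $\det B$, this is a system of polynomial equations in $B$ with rational coefficients. By algebraic independence, it holds for all invertible symmetric matrices.

Replace $B$ by $tB$ and compare powers of $t$. We see that $\omega$ is annihilated by all maps $(\xi,\zeta)\mapsto(0,S\xi)$ and $(\xi,\zeta)\mapsto(S\zeta,0)$ with $S$ symmetric. These maps generate the symplectic Lie algebra, whose invariant forms are spanned by the powers of $\ell$. Thus $\omega$ is a multiple of $\ell^q$.

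Choose a basis of $Z^d$ for $\xi$ in which $\Gamma=Z^{d-1}\times mZ$, and use the dual basis for $\zeta$. Then

$$\ell^q/q!=\sum_{|I|=q}\ \bigwedge_{j\in I}d\xi_j\wedge d\zeta_j .$$

A term with $d\notin I$ has period $1$ on both tori. A term with $d\in I$ has period $m$ on $A$ and period $1/m$ on $\hat A$. Both statements follow. □

For a coherent sheaf $F$ on $\hat A$, define numbers $a(F)$ and $b(F)$ by

$$c_1(F)=a(F)\,\ell,\qquad \operatorname{ch}_2(F)=b(F)\,\ell^2/2 .$$

They are additive in exact sequences. Since $\operatorname{ch}_2=c_1^2/2-c_2$, Lemma 1 gives

$$a(F)\in mZ,\qquad\text{and}\qquad b(F)\in mZ\ \text{ whenever }a(F)=0.\tag{4}$$

A torsion-free sheaf is *semistable* if no non-zero subsheaf has a larger ratio $a/\operatorname{rank}$. A vector bundle is *homogeneous* if it is an iterated extension of topologically trivial line bundles. Homogeneous bundles are semistable and have $a=b=0$.

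We use three known theorems.

**(F1)** (Mukai [19].) The Fourier transform $\mathcal F$ is an equivalence between the bounded derived categories of coherent sheaves on $A$ and on $\hat A$. It identifies sheaves of finite length $r$ with homogeneous bundles of rank $r$. The transforms $E=\mathcal F(L)$ and $E'=\mathcal F(L^{-1}[d])$ are vector bundles. Their pullbacks to $A$ are sums of $m$ line bundles of class $-\ell$ and $\ell$, respectively. Their fibers at $y$ are $U_y$ and the dual space of $U_{-y}$.

**(F2)** (Bogomolov; see [11], Theorem 7.3.1.) A semistable sheaf satisfies $b(F)\operatorname{rank}F\le a(F)^2$.

**(F3)** (Simpson [23], Theorem 2.) A reflexive semistable sheaf with $a=b=0$ is an iterated extension of stable vector bundles with vanishing Chern classes.

By [24], the stable bundles in (F3) come from irreducible unitary representations of the fundamental group. On $\hat A$ this group is abelian, so they have rank one. Hence the sheaf in (F3) is a homogeneous bundle.

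The next lemma is the main step of the paper.

**Lemma 2** *Let $\varphi:L\to X$ be a morphism in the derived category, and let $r$ be the generic rank of $\mathcal F(\varphi)$. Assume one of the following:*

*1). $X$ is a sheaf of finite length and $r<m$.*

*2). $X=L^{-1}[d]$ and $r<m/2$.*

*Then $\varphi$ factors through a sheaf of length $r$.*

**Proof:**
If $r=0$, then $\varphi=0$. Let $r>0$ and put $H=\mathcal F(X)$. Denote by $N$ and $G$ the kernel and the image of $\mathcal F(\varphi):E\to H$. By (F1), $a(E)=-m$ and $b(E)=m$.

By (F1), a non-zero subsheaf $F\subset E$ has $a(F)\le-\operatorname{rank}F$. By (4), this means $a(F)\le-m$.

A subsheaf $F\subset H$ of rank less than $m$ has $a(F)\le0$. In case 1 this holds because $H$ is homogeneous. In case 2 it follows from $a(F)\le\operatorname{rank}F<m$ and (4).

Since $N\ne0$ and $a(N)+a(G)=-m$, we conclude that

$$a(N)=-m,\qquad a(G)=0.$$

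Let $\bar G$ be the saturation of $G$ in $H$. It is reflexive of rank $r$, and $0=a(G)\le a(\bar G)\le0$. All its subsheaves have $a\le0$, so it is semistable. By (F2), $b(\bar G)\le0$. Let us prove the opposite inequality.

In case 1, the quotient $H/\bar G$ is either zero or semistable with $a=0$. Hence $b(\bar G)=-b(H/\bar G)\ge0$.

In case 2, the sheaf $N$ is semistable, because each of its non-zero subsheaves has $a\le-m$ and rank at most $m-r$. By (F2),

$$b(N)\le\frac{m^2}{m-r}<2m .$$

Thus $b(G)=m-b(N)>-m$, and (4) gives $b(G)\ge0$. The torsion sheaf $\bar G/G$ has zero first Chern class. So its support has codimension at least two, and its class $\operatorname{ch}_2$ is effective or zero. Therefore $b(\bar G)\ge b(G)\ge0$.

In both cases $\bar G$ is homogeneous by (F3). So $\bar G=\mathcal F(T)$ for a sheaf $T$ of length $r$. It remains to apply $\mathcal F^{-1}$ to the factorization $E\to\bar G\to H$. □

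### 2.3 Interpolation and rank

A *finite scheme* $Z\subset A$ is a finite set of points with an ideal of finite codimension in the local ring at each point. We write $I_Z$ for its ideal sheaf, $O_Z$ for the quotient algebra, and $|Z|=\dim O_Z$ for its length. A set of distinct points is the simplest example. Other schemes describe interpolation of derivatives.

We trivialize line bundles on $Z$ by lifting its points to $C^d$. A space of sections *interpolates on* $Z$ if its restriction to $O_Z$ is surjective.

**Theorem 1** *If $|Z|\le m$, then $U_y$ interpolates on $Z$ for all $y$ outside a proper analytic subset of $C^d$. In particular, for any distinct points $x_1,\dots,x_m\in\Delta$,*

$$\det\big(u(x_1+\mathrm i\eta),\dots,u(x_m+\mathrm i\eta)\big)\ne0\quad\text{for almost all }\eta\in R^d .$$

**Proof:**
Let $\varphi:L\to L|_Z$ be the restriction. The fiber of $\mathcal F(\varphi)$ at $y$ is the restriction $U_y\to O_Z$. Suppose that its generic rank is $r<|Z|$. By Lemma 2, the surjection $\varphi$ then factors through a sheaf of length $r$, which is impossible. □

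By Mairhuber's theorem, a fixed real system of $m$ functions on $\Delta$ cannot interpolate at all $m$-tuples. Theorem 1 restores this property by allowing the shift to depend on the tuple.

**Corollary 1** *The space $V$ interpolates on every finite scheme of length less than $2m$.*

**Proof:**
Suppose that a non-zero functional $\psi$ on $O_Z$ vanishes on $V$. The radical of the form $\psi(fg)$ is an ideal. After passing to a subscheme, we may assume that this radical is zero. For generic $y$, the images of $U_y$ and $U_{-y}$ in $O_Z$ have dimension $\min\{m,|Z|\}$ by Theorem 1. They are orthogonal to each other. Hence $2\min\{m,|Z|\}\le|Z|$, that is, $|Z|\ge2m$. □

We say that $c$ is *carried by* $Z$ if $c(p)=0$ for all $p\in V$ whose restriction to $Z$ is zero. In this case the pairing $c(fg)$ factors through $O_Z\times O_Z$, so

$$\rho(c)\le|Z|.\tag{5}$$

The converse is an analogue of Kronecker's theorem on Hankel matrices.

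**Theorem 2** *Every $c\in C^n$ with $\rho(c)<m/2$ is carried by a unique finite scheme of length $\rho(c)$.*

**Proof:**
The canonical bundle of $A$ is trivial. By Serre duality,

$$c\in H^0(L^2)^*=\operatorname{Hom}(L,L^{-1}[d]).$$

Under this identification, if $p\in V=\operatorname{Hom}(L^{-1},L)$, then $c(p)$ is the composition $c\circ p\in H^d(O_A)=C$. By base change, the fiber of $\mathcal F(c):E\to E'$ at $y$ is the pairing $c(fg)$ on $U_y\times U_{-y}$. So its generic rank is $\rho(c)$.

By Lemma 2, $c$ factors as $L\to T\to L^{-1}[d]$, where $T$ has length $\rho(c)$. The kernel of $L\to T$ is $L\otimes I_Z$ for a scheme $Z$ with $|Z|\le\rho(c)$. If $p$ vanishes on $Z$, then the composition $L^{-1}\to L\to T$ is zero, and so $c(p)=0$. Thus $Z$ carries $c$, and $|Z|=\rho(c)$ by (5).

Let $Z'$ be another such scheme. The space $V$ interpolates on $Z\cup Z'$ by Corollary 1. Hence $c$ defines a functional on $O_{Z\cup Z'}$ that vanishes on both $I_Z$ and $I_{Z'}$. So $c$ is carried by $Z\cap Z'$, and (5) gives $Z=Z'$. □

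## 3 Cones of non-negative theta functions

### 3.1 Sums of squares and the moment cone

Define the shifts $(T_lc)^{(s)}=c^{(s+e_l)}$ for $l=0,\dots,d$, so that $T_lv(x)=v(x-e_l/2)$. For real $x$ and $\eta$, formula (2) shows that the complex system $w(x)=u(x-e_l/2+\mathrm i\eta)$ satisfies

$$w(x)w(x)^\#=\Lambda_{\mathrm i\eta}(T_lv(x)).\tag{6}$$

**Lemma 3** *Let $c\in R^n$ and $r=\rho(c)<m/2$. Assume that for each $l=0,\dots,d$ there is $\eta\in R^d$ such that $\Lambda_{\mathrm i\eta}(T_lc)$ is positive semidefinite of rank $\rho(T_lc)$. Then $c$ is the moment vector of a non-negative measure on $\Delta$ with $r$ atoms.*

**Proof:**
Let $Z$ be the scheme given by Theorem 2. Since it is unique and $c$ is real, $Z$ is invariant under complex conjugation.

Take the vector $\eta$ corresponding to $l=0$, and put $f^*(z)=\overline{f(\bar z)}$. The form $c(ff^*)$ on $U_{\mathrm i\eta}$ is positive semidefinite of rank $|Z|$, and its kernel contains all $f$ vanishing on $Z$. Therefore $U_{\mathrm i\eta}$ interpolates on $Z$, and $c(ff^*)>0$ whenever $f|_Z\ne0$.

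Suppose that a point $z$ of $Z$ is not fixed by conjugation. Choose $f$ such that $f|_Z$ is non-zero and supported at $z$. Then $ff^*|_Z=0$, which is a contradiction. Next, suppose that $Z$ is not reduced at $z$. Choose $f|_Z\ne0$ supported at $z$, lying in the maximal ideal and annihilated by it. Again $ff^*|_Z=0$. Hence $Z$ consists of $r$ simple points fixed by conjugation, and

$$c=\sum_{j=1}^r\lambda_jv(z_j),\qquad z_j=x_j+\tfrac{\mathrm i}2B^{-1}\nu_j,$$

with $x_j\in R^d$, $\nu_j\in\{0,1\}^d$ and complex $\lambda_j\ne0$.

For a point $z=x+\frac{\mathrm i}2B^{-1}\nu$ of this form, (2) and (3) give

$$\Lambda_{\mathrm i\eta}(v(z))=e^{-2\pi\mathrm i\langle\nu,x\rangle}\,e^{-2\pi\langle\nu,\eta\rangle}\,u(z+\mathrm i\eta)\,u(z+\mathrm i\eta)^\# .$$

We have $T_lc=\sum_j\lambda_jv(z_j-e_l/2)$, so $\rho(T_lc)=r$ by Theorem 1. For the corresponding $\eta$, the vectors $u(z_j-e_l/2+\mathrm i\eta)$ are therefore linearly independent. Positive semidefiniteness now gives

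$$(-1)^{\langle\nu_j,e_l\rangle}\,\lambda_j\,e^{-2\pi\mathrm i\langle\nu_j,x_j\rangle}>0,\qquad l=0,\dots,d.$$

It follows that $\nu_j=0$ and $\lambda_j>0$. □

Finitely many values of $\eta$ serve all vectors $c$ at once.

**Lemma 4** *For almost every choice of $\eta_1,\dots,\eta_n\in R^d$,*

$$\rho(c)=\max_{1\le q\le n}\operatorname{rank}\Lambda_{\mathrm i\eta_q}(c)\qquad\text{for all }c\in C^n.$$

**Proof:**
As functions of $y$, the entries of $\Lambda_y(c)$ are sections of $L^2$. For fixed $c\ne0$, the points where the rank is below $\rho(c)$ form a subvariety of $A$ of dimension at most $d-1$. Consider the tuples $([c],y_1,\dots,y_n)\in P^{n-1}\times A^n$ for which every $y_q$ is such a point. They form a constructible set of dimension at most $n-1+n(d-1)<nd$. Its projection lies in a proper subvariety of $A^n$, which almost all purely imaginary tuples avoid. □

Fix such a choice. Let $K\subset R^n$ be the sum of the cones of sums of squared moduli of the systems $u(x-e_l/2+\mathrm i\eta_q)$. By (6) and Nesterov's representation theorems [21], $K$ is a linear image of a product of positive semidefinite cones, and

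$$K^*=\{c\in R^n:\ \Lambda_{\mathrm i\eta_q}(T_lc)\succeq0,\ \ l=0,\dots,d,\ \ q=1,\dots,n\}\ \supset\ \mathcal M .$$

**Theorem 3** *1). Every set $S\subset\Delta$ with $|S|<m$ is the exact zero set in $\Delta$ of some $p\in K$.*

*2). If $c=\int v\,d\sigma$ with $\sigma\ge0$, then $\rho(c)=\min\{m,|\operatorname{supp}\sigma|\}$. If $\rho(c)<m$, then no other non-negative measure has the moment vector $c$.*

*3). If $c\in K^*$ and $\rho(c)<m/2$, then $c\in\mathcal M$.*

**Proof:**
By (6), the rank of $\Lambda_{\mathrm i\eta}(\int v\,d\sigma)$ is the dimension of the span of the vectors $u(x+\mathrm i\eta)$, $x\in\operatorname{supp}\sigma$. The formula for $\rho(c)$ therefore follows from Theorem 1.

For each $q$, choose a basis of the space of functions in $U_{\mathrm i\eta_q}$ that vanish on $S$. Let $p$ be the sum of the squared moduli of all these functions. Take $z\notin S$ and apply Lemma 4 to the moments of the counting measure on $S\cup\{z\}$. We find that some $U_{\mathrm i\eta_q}$ interpolates on $S\cup\{z\}$. Hence $p(z)>0$, which proves Item 1.

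Now let $S=\operatorname{supp}\sigma$ have fewer than $m$ points. Any non-negative measure with the same moments integrates $p$ to zero, so it is supported on $S$. Its weights are determined by Corollary 1. This completes Item 2.

Item 3 follows from Lemmas 3 and 4. □

### 3.2 Real functional systems

In a smaller range, which is still linear in $m$, the imaginary shifts are not needed.

**Theorem 4** *Let $k\ge1$ and $m\ge d^{3d}k$.*

*1). The space $U_0$ interpolates on every finite scheme of length at most $4k$.*

*2). If $c\in C^n$ and $r=\operatorname{rank}\Lambda_0(c)\le k$, then $\rho(c)=r$.*

*3). If in addition $c$ is real and $\Lambda_0(T_lc)\succeq0$ for $l=0,\dots,d$, then $c$ has a unique non-negative representing measure, and this measure has $r$ atoms.*

**Proof:**
1). We use multiplier ideals $\mathcal J$, as in [2]. Let $|Z|\le4k$. Since $d(4k/m)^{1/d}\le2/d^2$, we can choose a rational $\lambda$ with

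$$d\,(4k/m)^{1/d}<\lambda<\frac2{d(d-1)}\le1 .$$

By Lech's inequality [17], the total Hilbert–Samuel multiplicity of $I_Z$ is at most $d!\,|Z|$. So the colength of $I_Z^{dq}$ is at most $4k(dq)^d+O(q^{d-1})$. For large and sufficiently divisible $q$, this is less than $\dim H^0(L^{\lambda q})=(\lambda q)^dm$. Hence there is a non-zero section $f$ of $L^{\lambda q}\otimes I_Z^{dq}$. Put $\Theta=\frac1q\operatorname{div}f$.

Skoda's theorem ([16], Theorem 9.6.21) gives $\mathcal J(\Theta)\subset\mathcal J(I_Z^d)\subset I_Z$. The ideal $\mathcal J(\Theta)$ is trivial wherever $\Theta$ has multiplicity less than one ([16], Proposition 9.5.13). By Item 1 of Lemma 5 in the Appendix, this leaves only finitely many points. So $\mathcal J(\Theta)$ defines a finite scheme containing $Z$.

Since $(1-\lambda)\ell$ is ample, Nadel's vanishing theorem ([16], Theorem 9.4.8) gives $H^1(L\otimes\mathcal J(\Theta))=0$. Thus $U_0$ interpolates on this larger scheme, and hence on $Z$.

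2). We may assume $\rho=\rho(c)>0$. The minors of order $\rho$ of $\Lambda_y(c)$, as functions of $y$, span a non-zero subspace of $H^0(L^{2\rho})$. They all vanish at $y=0$ to order at least $\rho-r$.

A shift of $y$ by an element of $Z^d$ permutes the rows and columns of $\Lambda_y(c)$. By (2) and (3), a shift by $\mathrm iB^{-1}\nu$ with $\nu\in\Gamma^*$ multiplies this matrix by $\chi_\nu(y)^2$ and by constant invertible diagonal matrices. So the order of vanishing of our subspace is $\hat\Omega$-periodic. Item 2 of Lemma 5 gives

$$\rho-r\le d(d+1)\,m^{-1/d}\rho\le\tfrac34\rho .$$

Thus $\rho\le4k<m/2$. By Theorem 2, $c$ is carried by a scheme $Z$ of length $\rho$. The induced form on $O_Z$ is non-degenerate, since $\rho(c)=|Z|$. By Item 1, $U_0$ interpolates on $Z$, and so $r=\rho$.

3). Each $T_lc$ is carried by a translate of $Z$. By (5), Item 2 applies to it. It remains to use Lemma 3 with $\eta=0$, and then Theorem 3. □

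### 3.3 Stability

**Theorem 5** *Put $k=m-1$ and $R=2kd+d+1$.*

*1). There is a constant $C=C(\Gamma,B)$ such that*

$$\Big|\int f\,d\sigma\Big|\le C\,\|f\|_{C^R}\,\Big\|\int v\,d\sigma\Big\|\tag{7}$$

*for all smooth $f$ and all finite signed measures $\sigma$ on $\Delta$ whose negative part is supported on at most $k$ points.*

*2). The system $v$ is stably $k$-neighborly.*

**Proof:**
1). Use a basis of $\Gamma$ to identify $\Delta$ with the set $|t_1|=\dots=|t_d|=1$. Write $\sigma(f)=\int f\,d\sigma$, and let $\|\sigma\|_*$ be the maximum of $|\sigma(t^j)|$ over $\|j\|_\infty\le2k$. Suppose that the negative part of $\sigma$ is supported on $x_1,\dots,x_k$, and put

$$P_l=\prod_{q=1}^k|t_l-t_l(x_q)|^2 .$$

The measure $P_l\sigma$ is non-negative, and its mass is at most $4^k\|\sigma\|_*$.

Consider univariate Laurent polynomials with exponents in $[-J,J]$. Taking a divided difference at a node of modulus one preserves this space and multiplies the $\ell_1$-norm of the coefficients by at most $J$. Apply Newton's interpolation formula in each variable $t_l$, with the nodes $t_l(x_q)$ taken twice. For every $j\in Z^d$ we get

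$$t^j=g_0+\sum_{l=1}^dP_l\,g_l .$$

Here $g_0$ is a polynomial of degree less than $2k$ in each variable. The coefficients of $g_0,\dots,g_d$ have $\ell_1$-norms $O((1+\|j\|)^{2kd})$, uniformly in the nodes. Consequently,

$$|\sigma(t^j)|\le C_1(1+\|j\|)^{2kd}\|\sigma\|_*,\qquad|\sigma(f)|\le C_2\|f\|_{C^R}\|\sigma\|_* .\tag{8}$$

It remains to bound $\|\sigma\|_*$ by a multiple of $\|\sigma(v)\|$. If no such bound exists, there is a sequence of admissible measures with $\|\sigma_q\|_*=1$ and $\sigma_q(v)\to0$. By (8), a subsequence converges to a distribution $\sigma\ne0$ that vanishes on $V$.

The Hermitian form $\sigma(f\bar g)$ on $C^\infty(\Delta)$ has at most $k$ negative squares, since this is true for each $\sigma_q$. Its radical is the ideal $I=\{f:f\sigma=0\}$. By (6), the form vanishes identically on each $U_{\mathrm i\eta}$. An isotropic subspace of a non-degenerate form with at most $k$ negative squares has dimension at most $k$. Therefore the image of each $U_{\mathrm i\eta}$ in $C^\infty(\Delta)/I$ has dimension less than $m$.

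The functions in $I$ vanish on $\operatorname{supp}\sigma$. By Theorem 1, this support has fewer than $m$ points. So $\sigma$ is a finite combination of derivatives of point masses, and $C^\infty(\Delta)/I=O_Z$ for a finite scheme $Z$. By Theorem 1 again, $Z$ has no subscheme of length $m$, so $|Z|<m$. Then $V$ interpolates on $Z$, which forces $\sigma=0$. This contradiction proves (7).

2). Let $\tilde v$ be close to $v$ in $C^R$. Applying (7) to the components of $\tilde v-v$, we see that (7) holds for $\tilde v$ with the constant $2C$.

Fix a set $S$ with $|S|\le k$ and a point $z\notin S$. Take a smooth $f\ge0$ with $f|_S=0$ and $f(z)=1$. If a signed measure $\tau$ is non-negative outside $S$, then $(\delta_z+\tau)(f)\ge1$. By (7), the vector $-\tilde v(z)$ lies at a positive distance from the convex cone of all such vectors $\tau(\tilde v)$. A separating functional gives a non-negative combination of $\tilde v$ that vanishes on $S$ and is positive at $z$.

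Finally, consider the cone of all non-negative combinations of $\tilde v$ that vanish on $S$. A point in its relative interior is positive at every $z\notin S$. □

### 3.4 Optimality

**Theorem 6** *Let $w$ be a stably $k$-neighborly system of $N$ functions on a compact $d$-manifold. If $s\ge0$ is an integer and $k\ge\binom{s+d}d$, then $N\ge\binom{2s+1+d}d$. Consequently, the bounds (1) hold.*

**Proof:**
Let $S=\{\alpha\in Z_+^d:\ \alpha_1+\dots+\alpha_d\le s\}$, so that $|S|\le k$. We claim that a polynomial $p$ of degree at most $2s+1$, which vanishes on $S$ and is non-negative near $S$, is zero.

We use induction on $d$ and $s$. The cases $d=0$ and $s=0$ are clear. By the claim in dimension $d-1$, the polynomial $p$ vanishes on the hyperplane $x_1=0$. Being non-negative near the origin, it is divisible by $x_1^2$. After a shift by $e_1$, the quotient satisfies the assumptions with $s-1$. This proves the claim.

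Take a closed ball containing $S$ in its interior, and a point $z\notin S$ of this ball. By the claim, the counting measure $\mu$ on $S$ gives an interior point of the cone of moments of degree at most $2s+1$ on the ball. Hence every sufficiently small functional on these polynomials has the form $\tau-\mu$, where $\tau\ge0$ has bounded mass and has an atom at $z$.

Suppose that $N<\binom{2s+1+d}d$, and work in a coordinate chart. There is a non-zero combination $D$ of derivatives at the origin, of order at most $2s+1$, with $D(w)=0$. Rescale the above construction by a small $\varepsilon>0$. We obtain a signed measure $\sigma_\varepsilon$ with the following properties:

- It agrees with $D$ on polynomials of degree at most $2s+1$.
- It is supported within distance $O(\varepsilon)$ of the origin, and its total variation is $O(\varepsilon^{-2s-1})$.
- It is non-negative outside $\varepsilon S$ and has a positive atom at $\varepsilon z$.

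By Taylor's formula, $\sigma_\varepsilon(f)\to D(f)$ for every smooth $f$. Choose a smooth $g$ with $D(g)=1$, and put

$$w_\varepsilon=w-g\,\frac{\sigma_\varepsilon(w)}{\sigma_\varepsilon(g)} .$$

Then $w_\varepsilon\to w$ in $C^\infty$ and $\sigma_\varepsilon(w_\varepsilon)=0$. So every non-negative combination of $w_\varepsilon$ that vanishes on $\varepsilon S$ also vanishes at $\varepsilon z$. This contradicts stability.

Now take the largest admissible $s$. It is of order $k^{1/d}$, and $k<\binom{s+1+d}d$. Therefore

$$N\ge k\prod_{j=1}^d\frac{2s+1+j}{s+1+j}=2^dk-O(k^{1-1/d}).$$

The upper bound in (1) is Theorem 5 with $m=k+1$. □

## 4 Discussion

### 4.1 Perles's problem for surfaces

An embedded manifold is $k$-neighborly if every $k$ of its points form the exact contact set of a supporting hyperplane. Let $\alpha(k)$ be the number of ones in the binary expansion of $k$.

**Corollary 2** *The least dimension $N$ of a Euclidean space containing a $k$-neighborly surface satisfies*

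$$4k-\alpha(k)\le N\le4k+3 .$$

**Proof:**
Take $d=2$ and $m=k+1$, and divide $v$ by the sum of its components. The resulting map takes values in an affine space of dimension $4k+3$. It is an embedding by Corollary 1, and it is $k$-neighborly by Theorem 3.

Conversely, in an affine dependence among $2k+1$ points, one of the two signs occurs at most $k$ times. On a $k$-neighborly surface, a supporting hyperplane excludes such a dependence. So there is a continuous map $R^2\to R^{N+1}$ that sends any $r=2k+1$ distinct points to linearly independent vectors. Cohen and Handel [8] proved that this requires $N+1\ge2r-\alpha(r)$. Since $\alpha(r)=\alpha(k)+1$, the lower bound follows. □

### 4.2 Hermite interpolation

Extended Tchebyshev systems interpolate derivatives as well as values. By Corollary 1, $2^{d-1}k+2^d$ functions suffice to interpolate on all schemes of length $k$. For fixed $d$ this is asymptotically optimal, by the following estimate of the type used in [4].

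A smooth system with fewer than $\binom{2s+1+d}d$ functions is annihilated by a non-zero differential functional $D$ of order at most $2s+1$. The space of all products $fD$ is spanned by the products with monomials of degree at most $s$, together with some functionals of order at most $s$. So the ideal $\{f:fD=0\}$ has codimension at most $2\binom{s+d}d$, and interpolation fails on the corresponding scheme. Hence the least possible size is $(2^{d-1}+o(1))k$.

### 4.3 Semidefinite relaxations

Consider a linear optimization problem over $\mathcal M$, and replace $\mathcal M$ by $K^*$. If the relaxation has an optimal solution with $\rho(c)<m/2$, then it is exact by Theorem 3. By Lemma 4, this condition can be read off from the matrices of the relaxation, and no flat extension is required.

Under the rank bound of Theorem 4, the same conclusion holds for the smaller relaxation $\Lambda_0(T_lc)\succeq0$, $l=0,\dots,d$. Its barrier $-\sum_l\ln\det\Lambda_0(T_lc)$ has parameter $(d+1)m$.

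### 4.4 Super-resolution

The vector $\int v\,d\sigma$ consists of the samples, on a regular grid, of a periodic Gaussian blur of $\sigma$. For blurs of product form, Kurmanbek and Robeva [15] recover $k$ non-negative sources from $(2k+1)^d$ samples. They ask whether a multivariate analogue of Tchebyshev systems could handle other blurs.

For generic Gaussians in the periodic setting, Theorems 3 and 5 show that $2^d(k+1)$ samples suffice. No separation of the sources is needed, and the estimate (7) is uniform over their positions.

### 4.5 The assumptions

Some condition on $B$ is necessary. If $B$ is diagonal and $\Gamma=m_1Z\times\dots\times m_dZ$, then our systems are tensor products. On a line parallel to $e_l$, each $U_y$ then has dimension at most $m_l$.

The constant in (7) comes from a compactness argument, and we have no estimate of its growth with $m$. We also do not know the largest range of ranks in which Item 3 of Theorem 3 remains true.

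## Appendix

The following estimate is used only in Theorem 4. Its proof combines the standard differentiation argument on abelian varieties (see [20]) with Lemma 1. For a non-zero subspace $\mathcal E\subset H^0(L^t)$, let $\operatorname{ord}_x\mathcal E$ be the least order of vanishing at $x$ of its elements.

**Lemma 5** *1). Every irreducible curve in $A$ contains a point $x$ with $\operatorname{ord}_x\mathcal E\le t\,d(d-1)/2$.*

*2). If $\operatorname{ord}_x\mathcal E$ is $\hat\Omega$-periodic, then $\operatorname{ord}_x\mathcal E\le t\,m^{-1/d}\,d(d+1)/2$ for all $x$.*

**Proof:**
In the first case let $Y$ be the curve, $h=d-1$ and $\kappa=1$. In the second case let $Y$ be a point, $h=d$ and $\kappa=m$. Define

$$Z_j=\{x:\operatorname{ord}_x\mathcal E\ge j\},\qquad\beta_q=\big\lfloor(t+2)(q!/\kappa)^{1/q}\big\rfloor,$$

and put $j_0=1$, $j_q=j_{q-1}+\beta_q$. We show that $Y\not\subset Z_{j_h}$.

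Suppose the contrary. Choose irreducible components $Y_q$ of $Z_{j_q}$ with $Y\subset Y_h\subset\dots\subset Y_0$. Let $q\ge1$ be the least index with $\operatorname{codim}Y_q\le q$. Then $W=Y_q=Y_{q-1}$ has codimension exactly $q$.

For $f\in\mathcal E$, $p\in V$ and any $y$, the function $x\mapsto f(x+y)\,p(x-ty/2)$ is a section of $L^{t+2}$. Consider the linear system spanned by the derivatives of these sections in $y$, taken at $y=0$, of order less than $j_{q-1}$. Since $V$ has no common zero, the base locus of this system is $Z_{j_{q-1}}$. All its members vanish on $Z_{j_q}$ to order at least $\beta_q+1$.

Intersect $q$ general members successively. After each of the first $q-1$ steps, discard the components lying in the base locus, so that the next intersection is proper. The discarded components miss a general point of $W$, because $W$ is a component of the base locus and has codimension $q$. Each step multiplies the multiplicity at such a point by at least $\beta_q+1$ ([10], Section 12.4). It multiplies the degree with respect to $\ell$ by at most $t+2$. The final cycle thus contains $W$ with coefficient at least $(\beta_q+1)^q$. In the second case the same holds for every $\hat\Omega$-translate of $W$.

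In the first case, Lemma 1 gives $\deg W\ge\deg A/q!$. In the second case the union of the translates is the preimage of a subvariety of $\hat A$, so its degree is at least $m\deg A/q!$. In both cases

$$(\beta_q+1)^q\,\kappa/q!\le(t+2)^q,$$

which contradicts the choice of $\beta_q$.

Hence, at some point $x\in Y$,

$$\operatorname{ord}_x\mathcal E\le\sum_{q=1}^h\beta_q\le(t+2)\,\kappa^{-1/d}\,\frac{h(h+1)}2 .$$

Apply this bound to the span of the $N$-th powers of the elements of $\mathcal E$. This multiplies both $t$ and all orders of vanishing by $N$. Dividing by $N$ and letting $N\to\infty$, we replace $t+2$ by $t$. □
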